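\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{{\mathbb R}}
\newcommand{\XSet}{{\mathcal X}}
\newcommand{\USet}{{\mathcal U}}
\newcommand{\ZSet}{{\mathcal Z}}
\newcommand{\ESet}{{\mathcal E}}
\newcommand{\FSet}{{\mathcal F}}
\newcommand{\RSet}{{\mathcal R}}
\newcommand{\BSet}{{\mathcal B}}
\newcommand{\WSet}{{\mathcal W}}
\newcommand{\LSet}{{\mathcal L}}
\newcommand{\CSet}{{\mathcal C}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{\textsf{On dual windup in ADMM-based MPC}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
A predictive controller that runs $M$ warm-started ADMM iterations per time step returns an input even if its optimization problem is infeasible. We determine the limit of the closed loop for $M\to\infty$ without assuming feasibility. In general, it is not the controller obtained by running ADMM to convergence in every step. It is a dynamic controller whose state, the multipliers divided by $M$, follows a piecewise linear subgradient flow. We then show that this memory can prevent convergence. With copied multipliers, the double integrator has unbounded trajectories for every $M$ and every penalty parameter. With shifted multipliers, an arbitrarily small infeasibility can lock a stable plant into permanent constraint violation for all large $M$. Finally, we prove that every multiplier update of sublinear growth removes the memory.

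\section{Introduction}

Model predictive control (MPC) of a constrained linear system requires the solution of a quadratic program (QP) at every sampling instant. If computing time is scarce, the solver is stopped after a fixed number $M$ of iterations and resumed from its last iterate one step later. For the alternating direction method of multipliers (ADMM), Schulze Darup and Book \cite{SDB}, extending \cite{SDBG}, modeled the resulting closed loop as a piecewise affine system in the plant state, the decision variables, and the Lagrange multipliers. Their analysis concerns the linear regime near the origin, where the warm start of the multipliers plays no role. Later results cover active constraints. They show that stability of exact MPC is retained if the solver is given enough effort, see \cite{LNK,ZTD} for general solvers and \cite{SKKM,vLK} for ADMM. These guarantees refer to trajectories along which the QP stays feasible.

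The model in \cite{SDB}, however, is defined for every state, and a disturbance, an inexact input, or the missing terminal set can render the QP infeasible. We therefore ask a question that appears not to have been posed: \emph{Which controller does ADMM-based MPC approach for $M\to\infty$ once feasibility has been lost?} There is an obvious candidate. Raghunathan and Di Cairano \cite{RDC} showed that, for a fixed infeasible QP and a fixed starting point, the multipliers diverge while the primal iterates converge to a point of least constraint violation (see \cite{BGSB,BM} for more general problems). One thus expects a static law that minimizes the violation where necessary and equals exact MPC elsewhere.

In this paper, we show that this expectation is wrong and identify the actual limit. An infeasible step leaves behind multipliers of order $M$, and removing them takes of order $M$ iterations. Additional iterations thus enlarge the error of the warm start as much as they enlarge the capacity to correct it. Theorem~\ref{thm:limit} gives the resulting limit model for every plant and every linear warm start. It rests on an extension of the convergence result in \cite{RDC} to starting points that grow in proportion to the number of iterations, for which the primal limit is in general a different point. Theorems~\ref{thm:copy} and~\ref{thm:shift} show that both multiplier updates from \cite{SDB} can fail in a way that more iterations do not repair. Theorem~\ref{thm:remedy} provides a remedy.

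Several ingredients have a history. It was noted in \cite{Jerez} that large multipliers require many iterations, and phases in which ADMM moves with a constant step are described in \cite{Boley}. The approximation of flows by splitting methods goes back to \cite{LM}, and our scaling is that of fluid limits in queueing theory. The instability behind Theorem~\ref{thm:copy} is that of a relay-controlled triple integrator \cite{Fuller}. Bounding the multipliers is a known safeguard in augmented Lagrangian methods \cite{ABMS}.

Section~\ref{sec:background} recalls the control scheme. We state the limit model in Section~\ref{sec:model} and prove convergence to it in Section~\ref{sec:proof}. Sections~\ref{sec:copy} and~\ref{sec:shift} treat copied and shifted multipliers, Section~\ref{sec:remedy} treats updates without windup, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}

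Norms are Euclidean unless stated otherwise, and $\proj_\BSet$ is the projection onto a closed convex set $\BSet$. The sign pattern of a vector is the vector of the signs ($-1$, $0$, or $1$) of its entries. The positive constants $c$ and $C$ may change from line to line. They may depend on the problem data and the penalty parameter, but never on $M$.

\section{Background on real-time ADMM and infeasible QPs}
\label{sec:background}

We adopt the setup of \cite{SDB}. The plant is
\begin{equation}
\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0,
\end{equation}
and the constraint sets $\XSet\subset\R^n$ and $\USet\subset\R^m$ are compact boxes with the origin in their interior. For a horizon $N$, the vector $z\in\R^q$ with $q:=N(n+m)$ stacks the stages $(\hat u(i),\hat x(i+1))$, $i=0,\dots,N-1$. MPC solves
\begin{equation}
\label{eq:QP}
\min_z\ \tfrac12 z^\top Hz\quad\text{s.t.}\quad z\in\ESet(x)\cap\ZSet,
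\end{equation}
where $H:=2\,\mathrm{diag}(R,Q,\dots,R,Q,R,P)$, $\ZSet:=(\USet\times\XSet)^N$, and $\ESet(x):=\{z\,|\,Gz=Fx\}$ collects the equations $\hat x(i+1)-A\hat x(i)-B\hat u(i)=0$ with $\hat x(0)=x$. The set of $x\in\XSet$ for which \eqref{eq:QP} is feasible is called $\FSet_N$.

\begin{assum}
We have $R\succ0$ and $Q\succeq0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. The matrix $P$ is the stabilizing solution of the associated Riccati equation, and $K$ is the gain of the linear quadratic regulator (LQR).
\end{assum}

Note that $G$ has full row rank and that $H$ is positive definite on $\ker G$. We fix a penalty parameter $\rho>0$ and work with $\lambda:=\mu/\rho$ instead of the multipliers $\mu$ in \cite{SDB}. One ADMM iteration then reads
\begin{subequations}
\label{eq:ADMM}
\begin{align}
y^{(j+1)}&=\arg\min_{y\in\ESet(x)}\ y^\top Hy+\rho\|y-z^{(j)}+\lambda^{(j)}\|^2=T(z^{(j)}-\lambda^{(j)})+Yx,\label{eq:y}\\
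z^{(j+1)}&=\proj_\ZSet(y^{(j+1)}+\lambda^{(j)}),\\
\lambda^{(j+1)}&=\lambda^{(j)}+y^{(j+1)}-z^{(j+1)},
\end{align}
\end{subequations}
with constant matrices $T$ and $Y$ (called $\rho E_{11}$ and $E_{12}F$ in \cite{SDB}). At time $k$, the controller performs $M\geq1$ iterations with $x=x(k)$ and applies the first input $u(k)=C_uz^{(M)}(k)$, where $C_u:=(I_m\ \,0)$. The warm start is
\begin{equation}
\label{eq:updates}
z^{(0)}(k+1)=D_zz^{(M)}(k),\qquad\lambda^{(0)}(k+1)=D_\mu\lambda^{(M)}(k),
\end{equation}
with $z^{(0)}(0)=D_0x_0$ and $\lambda^{(0)}(0)=0$. The matrices $D_z$ and $D_0$ are fixed but arbitrary throughout. The two multiplier updates in \cite{SDB} are the \emph{copy} $D_\mu=I_q$ and the \emph{shift} $D_\mu=J$, where $J$ deletes the first stage and appends a zero stage.

As in \cite{RDC}, we split the multipliers. Let $\Pi$ be the orthogonal projector onto the range $\RSet$ of $G^\top$, let $\Pi_\perp:=I_q-\Pi$, and let $\Gamma:=G^\top(GG^\top)^{-1}F$. Then $\Pi y=\Gamma x$ for all $y\in\ESet(x)$. If the columns of $V$ form an orthonormal basis of $\ker G$, we have $T=\rho V(V^\top HV+\rho I)^{-1}V^\top$. Hence $T\Pi=\Pi T=0$, $\|T\|<1$, and $\theta:=\|(I_q-T)\Pi_\perp\|<1$. From \eqref{eq:ADMM}, we obtain
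\begin{subequations}
\label{eq:split}
\begin{align}
\Pi\lambda^{(j+1)}&=\Pi\lambda^{(j)}+\Gamma x-\Pi z^{(j+1)},\label{eq:range}\\
\Pi_\perp\lambda^{(j+1)}&=(I_q-T)\Pi_\perp\lambda^{(j)}+Tz^{(j)}+\Pi_\perp(Yx-z^{(j+1)}).\label{eq:kernel}
\end{align}
\end{subequations}
The first part is an integrator and the second a stable filter. The stages of a vector $G^\top\nu$ are $(-B^\top\nu_i,\ \nu_i-A^\top\nu_{i+1})$ with $\nu_N:=0$, which shows $J\RSet\subseteq\RSet$. For $D_\mu=I_q$ and for $D_\mu=\beta J$ with $\beta\in(0,1]$, the update \eqref{eq:updates} therefore does not increase $\|\Pi_\perp\lambda\|$. In these cases, \eqref{eq:kernel} yields
\begin{equation}
\label{eq:kernelBound}
\|\Pi_\perp\lambda^{(j)}(k)\|\leq C\Big(1+\max_{l\leq k}\|x(l)\|\Big)\qquad\text{for all $j$, $k$, $M$, and $x_0$.}
\end{equation}

For $\eta\in\R^q$, consider the face $\ZSet(\eta):=\arg\max_{z\in\ZSet}\eta^\top z$. It fixes $z_i$ at its upper bound if $\eta_i>0$ and at its lower bound if $\eta_i<0$. The map $\ZSet(\cdot)$ has a closed graph and is monotone, i.e., $(\eta-\eta')^\top(z-z')\geq0$ for $z\in\ZSet(\eta)$ and $z'\in\ZSet(\eta')$. The projection in \eqref{eq:ADMM} ensures
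\begin{equation}
\label{eq:face}
z^{(j)}\in\ZSet(\lambda^{(j)})\qquad\text{for }j\geq1.
\end{equation}
Let $g(x,\eta)$ be the shortest vector in the polyhedron $\ESet(x)-\ZSet(\eta)$. Since $\ESet(x)=\Gamma x+\ker G$, it is also the shortest vector in $\Gamma x-\Pi\ZSet(\eta)$. We define
\begin{equation}
\label{eq:zcirc}
\begin{aligned}
y^\circ(x,\eta)&:=\arg\min\big\{y^\top Hy\ \big|\ y\in\ESet(x),\ y-g(x,\eta)\in\ZSet(\eta)\big\},\\
z^\circ(x,\eta)&:=y^\circ(x,\eta)-g(x,\eta).
\end{aligned}
\end{equation}
Among the closest pairs of points in $\ESet(x)$ and $\ZSet(\eta)$, this selects the cheapest one. The \emph{least-violation law}
$$
\kappa(x):=C_uz^\circ(x,0)
$$
is the candidate from the introduction. It equals exact MPC wherever \eqref{eq:QP} is feasible.

\section{A limit model for many iterations}
\label{sec:model}

In the variables $\xi=\lambda^{(j)}/M$ and $t=j/M$, relations \eqref{eq:range} and \eqref{eq:face} suggest the inclusion
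\begin{equation}
\label{eq:flow}
\dot\xi(t)\in\Gamma x-\Pi\ZSet(\xi(t)),\qquad\xi(0)=\eta\in\RSet.
\end{equation}
This is the subgradient flow of the convex function $f_x(\xi):=\max_{z\in\ZSet}\xi^\top(z-\Gamma x)$ on $\RSet$. By \cite[Thms.~3.1 and 3.2]{Brezis}, such a flow has a unique Lipschitz solution. Its right derivative exists everywhere and is the shortest vector on the right-hand side, here $g(x,\xi(t))$. The norm of this derivative is nonincreasing, and $\frac{d}{dt}f_x(\xi)=-\|\dot\xi\|^2$ almost everywhere.

We write $\Psi_x^t(\eta):=\xi(t)$ and call the pair $(x,\eta)$ \emph{regular} if the sign pattern of $\xi(t)$ is constant on $[1-\delta,1]$ for some $\delta\in(0,1)$. The next lemma shows that almost every pair is regular.

\begin{lem}
\label{lem:flow}
For $\eta,\eta'\in\RSet$ and $s>0$, we have
\begin{equation}
\label{eq:flowProperties}
\|\Psi_x^t(\eta)-\Psi_{x'}^t(\eta')\|\leq\|\eta-\eta'\|+t\|\Gamma(x-x')\|,\qquad\Psi_x^{st}(s\eta)=s\Psi_x^t(\eta).
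\end{equation}
The curve $t\mapsto\Psi_x^t(\eta)$ has finitely many affine pieces, and $(x,s\eta)$ is regular for all but finitely many $s>0$. Moreover, $\Psi_x^t(0)=t\,g(x,0)$, so that $(x,0)$ is always regular.
\end{lem}

\begin{proof}
For two solutions, monotonicity gives $\frac12\frac{d}{dt}\|\xi-\xi'\|^2\leq(\xi-\xi')^\top\Gamma(x-x')$, and the inequality follows. The scaling relation follows from $\ZSet(s\xi)=\ZSet(\xi)$ and uniqueness. For $\eta=0$, it shows that the solution is linear in $t$, with slope $g(x,0)$.

Since $\ZSet$ has finitely many faces, the nonincreasing speed takes finitely many values. If it equals $\nu$ on $[t_1,t_2)$, convexity gives
$$
\nu^2(t_2-t_1)=f_x(\xi(t_1))-f_x(\xi(t_2))\leq g(x,\xi(t_1))^\top(\xi(t_2)-\xi(t_1))\leq\nu^2(t_2-t_1).
$$
Equality forces $\xi(t_2)-\xi(t_1)=(t_2-t_1)g(x,\xi(t_1))$. Thus there are finitely many affine pieces, and the sign pattern changes at finitely many instants. By scaling, $(x,s\eta)$ is regular unless $1/s$ is one of them.
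\end{proof}

The \emph{limit model} starts from $x(0)=x_0$ and $\eta(-1)=0$ and evolves according to
\begin{subequations}
\label{eq:limit}
\begin{align}
\eta(k)&=\Psi^1_{x(k)}\big(\Pi D_\mu\,\eta(k-1)\big),\label{eq:limitEta}\\
z(k)&=z^\circ(x(k),\eta(k)),\label{eq:limitZ}\\
x(k+1)&=Ax(k)+BC_uz(k).
\end{align}
\end{subequations}
Step $k$ is called regular if $(x(k),\Pi D_\mu\eta(k-1))$ is regular. At any other step, we replace \eqref{eq:limitZ} by the weaker condition $z(k)\in\ZSet(\eta(k))$. Note that $\rho$, $D_z$, and $D_0$ do not appear in the model.

\begin{thm}
\label{thm:limit}
Let $D_\mu$ and $x_0$ be arbitrary. Denote by $x_M(k)$ the plant state under $M$ iterations per step, and let $z_M(k):=z^{(M)}(k)$ and $\eta_M(k):=\lambda^{(M)}(k)/M$.
\begin{itemize}
\item[(i)] Every sequence $M\to\infty$ has a subsequence along which $(x_M(k),z_M(k),\eta_M(k))$ converges for all $k$. Every such limit solves the limit model.
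\item[(ii)] If the steps $0,\dots,\bar k$ of the limit model are regular, then, for $k\leq\bar k$ and all $M$,
$$
\|x_M(k)-x(k)\|+\|z_M(k)-z(k)\|\leq Ce^{-cM},\qquad\|\eta_M(k)-\eta(k)\|\leq CM^{-1/2},
$$
where the constants may depend on $x_0$ and $\bar k$.
\end{itemize}
\end{thm}

The proof is given in the next section. As long as exact MPC stays feasible, Lemma~\ref{lem:flow} yields $\eta(k)=0$, and the limit is exact MPC. The first infeasible step still applies $\kappa(x(k))$, but it stores $\eta(k)=g(x(k),0)\neq0$. While $\eta$ is nonzero, the plan is confined to the proper face $\ZSet(\eta)$, even if the QP has become feasible again.

Table~\ref{tab:integrator} illustrates this for $A=B=N=1$, $\XSet=\USet=[-1,1]$, and $D_\mu=I_2$. Here, \eqref{eq:QP} is feasible if and only if $|x|\leq2$. While $G\xi>0$, the flow is $\frac{d}{dt}G\xi=x-2$ and the input is $-1$. The law $\kappa$ produces the same states up to $k=5$ and stays in $\XSet$ afterwards. The limit model applies full input at four feasible states and leaves $\XSet$ on the opposite side.

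\begin{table}[htp]
\caption{The limit model for a single integrator with copied multipliers.}
\label{tab:integrator}
\centering\small
\begin{tabular}{lrrrrrrrrrr}
\toprule
$k$&0&1&2&3&4&5&6&7&8&9\\
\midrule
$x(k)$&$6.25$&$5.25$&$4.25$&$3.25$&$2.25$&$1.25$&$0.25$&$-0.75$&$-1.75$&$-2.75$\\
$G\eta(k)$&$4.25$&$7.5$&$9.75$&$11$&$11.25$&$10.5$&$8.75$&$6$&$2.25$&\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
If $\Pi D_\mu\Pi=0$, the limit model reduces to $u=\kappa(x)$. In contrast, suppose $\Pi D_\mu\Gamma x\neq0$ for some $x$, and feed \eqref{eq:limitEta} with the states $sx$ and $0$, as after one faulty measurement. Since $g(sx,0)-s\Gamma x$ is bounded and $\Psi_0^t$ has bounded speed, we get $\eta(1)\neq0$ for large $s$. Then $z(1)$ lies on the boundary of $\ZSet$, although the optimizer is $0$. For the copy, such an $x$ exists whenever $A\neq0$. For the shift, it exists whenever $N\geq2$ and $A$ is invertible. Indeed, $J\Gamma x=0$ with $\Gamma x=G^\top\nu\in\ESet(x)$ implies $\nu_1=\dots=\nu_{N-1}=0$, then $A\nu_0=0$, and hence $x=0$.
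\end{rem}

\section{Convergence to the limit model}
\label{sec:proof}

We prove Theorem~\ref{thm:limit} by analyzing a single time step. The first lemma describes the multipliers.

\begin{lem}
\label{lem:fluid}
For every $r>0$, there is a $C$ such that $\|x\|\leq r$, $\|z^{(0)}\|\leq r$, and $\|\Pi_\perp\lambda^{(0)}\|\leq rM$ imply
\begin{equation}
\label{eq:fluid}
\big\|\lambda^{(j)}/M-\Psi_x^{j/M}(\Pi\lambda^{(0)}/M)\big\|\leq r\theta^j+CM^{-1/2}\qquad\text{for }1\leq j\leq M.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:kernel}, we have $\|\Pi_\perp\lambda^{(j)}\|\leq rM\theta^j+C$. Let $\pi:[0,M]\to\RSet$ be the linear interpolation of the points $\pi(j)=\Pi\lambda^{(j)}$, and let $\xi(t):=\Psi_x^t(\Pi\lambda^{(0)})$. For almost every $t\in(j-1,j)$, we have $\dot\pi=\Gamma x-\Pi z^{(j)}$ and $\dot\xi=\Gamma x-\Pi\zeta$ with some $\zeta\in\ZSet(\xi)$. Monotonicity and \eqref{eq:face} give $(\lambda^{(j)}-\xi)^\top(z^{(j)}-\zeta)\geq0$. Therefore,
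$$
\tfrac12\tfrac{d}{dt}\|\pi-\xi\|^2=-(\pi-\xi)^\top(z^{(j)}-\zeta)\leq(\lambda^{(j)}-\pi)^\top(z^{(j)}-\zeta)\leq C(M\theta^j+1),
$$
where we used that $\ZSet$ and $\Pi\lambda^{(j)}-\pi(t)$ are bounded. Integration yields $\|\pi-\xi\|^2\leq CM$ on $[0,M]$. The claim follows after rescaling with \eqref{eq:flowProperties}.
\end{proof}

Lemma~\ref{lem:fluid} locates $\lambda^{(j)}$ only up to an error that grows with $M$, which is too coarse to determine $z^{(M)}$. We thus show that ADMM, applied to a feasible QP, removes an error of size $d\geq1$ in $O(d)$ iterations. Let $\BSet$ be a compact box, possibly with empty interior, that meets $\ESet(x)$. Let $z^\ast$ minimize $z^\top Hz$ on $\ESet(x)\cap\BSet$. As the constraints are polyhedral, the multiplier set
$$
\Lambda:=\big\{\lambda\ \big|\ \Pi_\perp(Hz^\ast+\rho\lambda)=0,\ \ \lambda^\top(v-z^\ast)\leq0\text{ for all vertices $v$ of }\BSet\big\}
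$$
is nonempty. We put $\WSet:=z^\ast+\Lambda$ and $d(w):=\dist(w,\WSet)$. In the variable $w=z+\lambda$, the iteration \eqref{eq:ADMM} for the box $\BSet$ is
$$
\Phi(w):=\lambda+T(z-\lambda)+Yx,\qquad\text{where }z=\proj_\BSet(w),\quad\lambda=w-z.
$$
We combine the usual descent estimate for ADMM (cf.\ \cite[App.~A]{Boyd}) with Hoffman's bound \cite{Hoffman}. The latter states that the distance to the solution set of a fixed solvable system of linear equations and inequalities is at most a constant times the largest violation.

\begin{lem}
\label{lem:descent}
There is a $c_0\in(0,1)$ such that $d(\Phi(w))\leq d(w)-c_0\min\{1,d(w)\}$ for all $w\in\R^q$.
\end{lem}

\begin{proof}
Let $z^\ast+\lambda^\ast$ be the point of $\WSet$ closest to $w$, and let $y:=T(z-\lambda)+Yx$. Write $\tilde y:=y-z^\ast\in\ker G$, $\tilde z:=z-z^\ast$, and $\tilde\lambda:=\lambda-\lambda^\ast$. The optimality condition of \eqref{eq:y} gives
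\begin{equation}
\label{eq:opt}
\Pi_\perp\big(\rho^{-1}H\tilde y+\tilde y-\tilde z+\tilde\lambda\big)=0.
\end{equation}
We have $\Phi(w)-z^\ast-\lambda^\ast=\tilde y+\tilde\lambda$. Expanding its squared norm and using the product of \eqref{eq:opt} with $\tilde y$, we find
$$
d(\Phi(w))^2\leq\|\tilde y+\tilde\lambda\|^2=d(w)^2-\Delta,\qquad\Delta:=\|\tilde y-\tilde z\|^2+\tfrac2\rho\,\tilde y^\top H\tilde y+2\tilde\lambda^\top\tilde z.
$$
All three terms of $\Delta$ are nonnegative, since $\lambda$ and $\lambda^\ast$ are normal to $\BSet$ at $z$ and $z^\ast$. Definiteness of $H$ on $\ker G$ and \eqref{eq:opt} show that $\|\tilde y\|$, $\|\tilde z\|$, and $\|\Pi_\perp\tilde\lambda\|$ are at most $C\sqrt\Delta$. Hence $\lambda$ violates the equation defining $\Lambda$ by at most $C\sqrt\Delta$. For every vertex $v$, we further have
$$
\lambda^\top(v-z^\ast)\leq\lambda^\top\tilde z\leq\tilde\lambda^\top\tilde z\leq\Delta/2.
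$$
Hoffman's bound gives $d(w)\leq\|\tilde z\|+\dist(\lambda,\Lambda)\leq C(\Delta+\sqrt\Delta)$. Consequently, $\Delta\geq2c_0\,d(w)\min\{1,d(w)\}$ for some $c_0\in(0,1)$, which implies the claim.
\end{proof}

The final iterations of a time step can now be identified with ADMM for a feasible QP on a translated face of $\ZSet$.

\begin{prop}
\label{prop:step}
Let $(x,\eta)$ be regular and let $r>0$. Then there are $\varepsilon,c,C,M_0>0$ with the following property. If $M\geq M_0$ and
$$
\|x'-x\|\leq\varepsilon,\quad\|\Pi\lambda^{(0)}/M-\eta\|\leq\varepsilon,\quad\|z^{(0)}\|\leq r,\quad\|\Pi_\perp\lambda^{(0)}\|\leq rM,
$$
then $M$ iterations \eqref{eq:ADMM} at the state $x'$ yield
$$
\big\|z^{(M)}-z^\circ(x,\Psi_x^1(\eta))\big\|\leq C\big(\|x'-x\|+e^{-cM}\big).
$$
\end{prop}

\begin{proof}
Let $\xi(t):=\Psi_x^t(\eta)$ have a constant sign pattern on $[1-\delta,1]$, and put
$$
\ZSet':=\ZSet(\xi(1)),\qquad g:=g(x,\xi(1)),\qquad\LSet:=\{v\in\RSet\,|\,v_i=0\text{ whenever }\xi_i(1)=0\}.
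$$
On that interval, $\xi$ lies in $\LSet$ and has slope $g$. Hence $g\in\LSet$. With $j_0:=\lceil(1-\delta)M\rceil$, Lemmas~\ref{lem:flow} and~\ref{lem:fluid} give
\begin{equation}
\label{eq:window}
\|\lambda^{(j)}/M-\xi(j/M)\|\leq C(\varepsilon+M^{-1/2})\qquad\text{for }j_0\leq j\leq M,
\end{equation}
with $C$ independent of $\varepsilon\leq1$. For small $\varepsilon$ and large $M$, the entry $\lambda_i^{(j)}$ thus has the sign of $\xi_i(1)$ whenever the latter is nonzero. By \eqref{eq:face}, $z^{(j)}\in\ZSet'$ for these $j$, and $\lambda^{(j)}$ is normal to $\ZSet'$ at $z^{(j)}$.

We apply Lemma~\ref{lem:descent} to the state $x$ and the box $\BSet:=\ZSet'+g$, for which $z^\ast=y^\circ(x,\xi(1))$. The vectors in $\LSet$ are supported on coordinates that are constant on $\BSet$, and they are annihilated by $\Pi_\perp$. Hence the normal cones of $\BSet$ and the set $\WSet$ are invariant under translation by $\LSet$. In particular,
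$$
w_j:=(z^{(j)}+g)+(\lambda^{(j)}-jg)\qquad\text{satisfies}\qquad\proj_\BSet(w_j)=z^{(j)}+g
$$
for $j_0\leq j\leq M$. Using $Tg=0$, we obtain from \eqref{eq:ADMM} that $w_{j+1}=\Phi(w_j)+Y(x'-x)$. The distances $d_j:=d(w_j)$ therefore obey
$$
d_{j+1}\leq d_j-c_0\min\{1,d_j\}+\|Y(x'-x)\|.
$$
Since $M\xi(j_0/M)-j_0g\in\LSet$, the bound \eqref{eq:window} gives $d_{j_0}\leq CM(\varepsilon+M^{-1/2})$.

Choose $\varepsilon$ and $M_0$ such that also $\|Y\|\varepsilon\leq c_0/2$ and $d_{j_0}\leq c_0\delta M/4$. Then $d_j$ falls by at least $c_0/2$ per iteration while it exceeds $1$, which lasts for at most $\lceil\delta M/2\rceil$ iterations. Afterwards, $d_{j+1}\leq(1-c_0)d_j+\|Y(x'-x)\|\leq1$. Thus
$$
d_M\leq(1-c_0)^{\delta M/2-2}+\|Y(x'-x)\|/c_0.
$$
Every point of $\WSet$ is projected to $z^\ast$, so that $\|z^{(M)}+g-z^\ast\|\leq d_M$. In view of \eqref{eq:zcirc}, this is the claim.
\end{proof}

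\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $z_M(k)\in\ZSet$, the states $x_M(k)$ and the warm starts $z^{(0)}(k)$ are bounded in $M$ for each $k$. By induction over $k$, Lemma~\ref{lem:fluid} shows that $\eta_M(k)$ is bounded in $M$ and that
\begin{equation}
\label{eq:recursion}
\eta_M(k)=\Psi^1_{x_M(k)}\big(\Pi D_\mu\eta_M(k-1)\big)+O(M^{-1/2}),
\end{equation}
where $\eta_M(-1):=0$. A diagonal argument provides the subsequence in (i). Every limit satisfies \eqref{eq:limitEta} by \eqref{eq:recursion} and \eqref{eq:flowProperties}, and $z(k)\in\ZSet(\eta(k))$ by \eqref{eq:face}. At regular steps, it satisfies \eqref{eq:limitZ} by Proposition~\ref{prop:step}.

For (ii), assume the bounds for $x_M(k)$ and $\eta_M(k-1)$, which are trivial for $k=0$. Then \eqref{eq:recursion} and \eqref{eq:flowProperties} give the bound for $\eta_M(k)$. Proposition~\ref{prop:step} gives the bound for $z_M(k)$, and thus for $x_M(k+1)$, if $M$ is large. Enlarging $C$ covers the remaining values of $M$.
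\end{proof}

\section{Windup for copied multipliers}
\label{sec:copy}

For $D_\mu=I_q$, the integrator \eqref{eq:range} is never reset. Summing over all iterations yields the exact balance
\begin{equation}
\label{eq:balance}
\Pi\eta_M(k)=\sum_{l=0}^k\big(\Gamma x(l)-\Pi\bar z(l)\big),\qquad\bar z(l):=\frac1M\sum_{j=1}^Mz^{(j)}(l)\in\ZSet.
\end{equation}
Multiplication by $G$ shows that $\lambda^{(M)}(k)$ can vanish only if \eqref{eq:QP} is feasible at the \emph{average} of $x(0),\dots,x(k)$. For every $M$ and $\rho$, this is necessary for reaching the linear regime of \cite{SDB}.

We next consider the benchmark system of \cite{SDB}, i.e., the double integrator with $x=(p,v)$,
\begin{equation}
\label{eq:double}
p(k+1)=p(k)+v(k)+\tfrac12u(k),\qquad v(k+1)=v(k)+u(k),
\end{equation}
the constraints $|p|\leq25$, $|v|\leq5$, $|u|\leq1$, and $N=5$. The weights $Q$ and $R$ are arbitrary. Since $\Gamma x$ is the shortest vector in $\ESet(x)$, the row $C_u\Gamma$ is the first gain of the five-step LQR with unit weights. The Riccati recursion gives
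\begin{equation}
\label{eq:gain}
C_u\Gamma=-\frac{(580050\quad1373550)}{1336249}=:-\gamma\,(1\quad\omega),\qquad\gamma\approx0.434,\quad\omega\approx2.368.
\end{equation}

\begin{thm}
\label{thm:copy}
Consider \eqref{eq:double} with $D_\mu=I_q$ and arbitrary $\rho>0$, $D_z$, and $D_0$. There is an $r>0$ such that, for every $M\geq1$, every closed-loop trajectory with $\|x(k)\|>r$ for some $k$ is unbounded.
\end{thm}

Input saturation is not the cause. Proposition~\ref{prop:bounded} below shows that all trajectories are bounded for large $M$ if the multipliers are discarded.

\begin{proof}
Write $-C_u\eta_M(k)/\gamma=s(k)+e(k)$, where $s$ and $e$ are the contributions of $\Pi\eta_M$ and $\Pi_\perp\eta_M$. From \eqref{eq:balance}, \eqref{eq:gain}, and \eqref{eq:face}, we obtain
\begin{equation}
\label{eq:relay}
s(k)=s(k-1)+p(k)+\omega v(k)+O(1),\qquad u(k)=-\sign(s(k)+e(k)),
\end{equation}
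where $s(-1)=0$ and where the second relation holds if $s(k)+e(k)\neq0$.

If the claim is false, there is a sequence of bounded trajectories, each with its own $M$, along which
$$
\tau:=\sup_k\max\{|p(k)|^{1/2},|v(k)|\}
$$
tends to infinity. For $\tau\geq1$, relations \eqref{eq:kernelBound} and \eqref{eq:relay} bound $|e(k)|$ and $|s(k)-s(k-1)|$ by $C\tau^2$. With the same constant, $|s(k)|\leq5C\tau^3$. Otherwise, the input would be constant and saturated for more than $3\tau$ steps, contradicting $|v|\leq\tau$.

Choose $k_0$ such that the maximum in the definition of $\tau$ is at least $\tau/2$. Interpolate the values $(s(k)/\tau^3,\ p(k)/\tau^2,\ v(k)/\tau)$ linearly at the times $t=(k-k_0)/\tau$. These functions are uniformly bounded and uniformly Lipschitz. Along a subsequence, $k_0/\tau\to t_0\in[0,\infty]$, and the functions converge locally uniformly on $(-t_0,\infty)$. Their limit, again called $(s,p,v)$, is bounded and Lipschitz and has $(p(0),v(0))\neq0$ (by continuous extension if $t_0=0$). By \eqref{eq:double} and \eqref{eq:relay}, it satisfies
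$$
\dot s=p,\qquad\dot p=v,\qquad\dot v=-\sign(s)\ \text{ wherever }s\neq0.
$$
If $t_0$ is finite, then $s(-t_0)=0$, since the unscaled initial value of $s$ is $O(\tau^2)$.

The function $W:=|s|+pv$ satisfies $\dot W=v^2$ almost everywhere. On the set $\{s=0\}$, this holds because $p=\dot s$ and the derivative of $|s|$ vanish almost everywhere there. As $W$ is bounded, $v$ is square integrable. Being Lipschitz, it tends to zero at each infinite end of the time interval. The same follows for $p$, since otherwise $p$ would stay away from zero on arbitrarily long intervals and $s$ would be unbounded. It then follows for $s$, since otherwise $s$ would keep its sign on arbitrarily long intervals and $v$ would be unbounded.

Hence $W$ is nondecreasing with limit $0$, so that $W\leq0$. Moreover, $s$ vanishes at both ends of the interval. If $s\not\equiv0$, then $|s|$ has a positive interior maximum, at which $p=0$ and $W>0$. Therefore $s$, $p$, and $v$ vanish identically, which contradicts $(p(0),v(0))\neq0$.
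\end{proof}

\section{Windup for shifted multipliers}
\label{sec:shift}

The shift discards every stage after $N$ steps, so one might expect it to be safe, in particular together with a forgetting factor $\beta<1$. However, constraints early in the horizon have been integrated for longer than those at its end. The following plant shows that this imbalance can sustain itself.

Let $N\geq2$, $\beta\in(0,1]$, and $\delta\in(0,1/8]$, and put $h:=2-\beta\delta$ and $\bar b:=1-4\delta$. The state is $x=(a_1,\dots,a_N,b)$, and the successor state is given by
\begin{equation}
\label{eq:example}
a_1^+=u,\qquad a_{l+1}^+=a_l\quad(1\leq l<N),\qquad b^+=ha_N-u.
\end{equation}
The constraints are $|u|\leq1$, $|a_l|\leq2$ for $l<N$, $|a_N|\leq\bar b$, and $|b|\leq\bar b$. We use the horizon $N$ and the weights $Q=I_{N+1}$ and $R=1$. Note that $A$ is nilpotent.

\begin{thm}
\label{thm:shift}
For the plant \eqref{eq:example}, the following holds.
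\begin{itemize}
\item[(i)] The law $\kappa$ is globally exponentially stabilizing. The feasible set is $\FSet_N=[-\bar b,\bar b]^{N+1}$, and it is invariant under exact MPC.
\item[(ii)] Let $D_\mu=\beta J$, and let $\rho>0$, $D_z$, and $D_0$ be arbitrary. There is an $M_0$ such that, for all $M\geq M_0$ and all initial states with
\begin{equation}
\label{eq:initial}
1+\delta<a_l<1+2\delta\quad(1\leq l\leq N),\qquad|b|<\bar b,
\end{equation}
ADMM-based MPC applies $u(k)=1$ for all $k$. Thus, $x(k)=(1,\dots,1,h-1)\notin\XSet$ for all $k>N$.
\end{itemize}
\end{thm}

The open set \eqref{eq:initial} lies within distance $6\delta$ of $\FSet_N$ in the maximum norm. Within this family of plants, the infeasibility that triggers the failure is therefore arbitrarily small relative to the feasible set.

\begin{proof}
For $i=0,\dots,N-1$, we call the coordinates
$$
\hat u(i),\quad\hat b(i+1),\quad\hat a_1(i+1),\ \dots,\ \hat a_{N-i}(N)
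$$
of $z$ block $i$. On $\ESet(x)$, this block ranges over the line
\begin{equation}
\label{eq:line}
(\sigma,\ ha_{N-i}-\sigma,\ \sigma,\dots,\sigma),\qquad\sigma\in\R,
\end{equation}
independently of the other blocks. All remaining coordinates are fixed by $x$. Hence $\Pi$ is block diagonal, and the flow \eqref{eq:flow} splits into nonexpansive flows on the blocks and on the remaining coordinates. Only block $0$ contains a tightly constrained entry $\hat a_N$.

(i) Up to a constant, the infinite-horizon cost is the sum over $k$ of $(N+1)u(k)^2+(hu(k-N)-u(k))^2$, where $u(-l):=a_l$. It decouples over the residues of $k$ modulo $N$. Hence $Kx=\alpha a_N$, and $|\alpha|<1$ because the LQR is stabilizing. By completion of squares, the objective of \eqref{eq:QP} on $\ESet(x)$ equals a positive multiple of $\sum_i(\hat u(i)-\alpha a_{N-i})^2$ plus a constant. The first input $\sigma^\circ$ of $y^\circ(x,0)$ is thus the point closest to $\alpha a_N$ among those $\sigma$ that minimize the squared distance of \eqref{eq:line}, for $i=0$, from the box.

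The two terms of this squared distance that involve $\bar b$ sum to a convex function that is symmetric about $ha_N/2$. The other terms are convex and minimal at $0$. So there is a minimizer between $0$ and $ha_N/2$, and $\sigma^\circ$ lies between this minimizer and $\alpha a_N$. We conclude
$$
|\kappa(x)|\leq|\sigma^\circ|\leq\max\{|\alpha|,h/2\}\,|a_N|.
$$
Since $h<2$ and $a_N(k)=u(k-N)$, this proves global exponential stability. A state in $\FSet_N$ must satisfy $|b|\leq\bar b$ and $|a_l|\leq\bar b$ for all $l$, because $\hat a_N(N-l)=a_l$. Conversely, these bounds make $\hat u(i)=ha_{N-i}/2$ feasible. Invariance follows from $|\kappa(x)|\leq|a_N|$ and the constraint on $\hat b(1)$.

(ii) We first evaluate \eqref{eq:limitEta} along the trajectory generated by $u\equiv1$, on which all $a_l$ lie in $[1,5/4]$. The matrix $J$ moves block $i+1$ to block $i$, padded with a zero, and clears block $N-1$. To verify a solution of \eqref{eq:flow} in a block, it suffices to write its slope as $y-\zeta$, with $y$ on the line \eqref{eq:line} and $\zeta$ in the current face, and to check that the slope is orthogonal to $(1,-1,1,\dots,1)$.

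Let a block $i\geq1$ start at $(s,s,0,\dots,0)$ with $s\geq0$, and put
$$
\nu:=\tfrac12(ha_{N-i}-1-\bar b)\in[\tfrac32\delta,\tfrac12].
$$
The choice $\sigma=1+\nu$ and $\zeta=(1,\bar b,\sigma,\dots,\sigma)$ shows that the flow has the constant slope $(\nu,\nu,0,\dots,0)$. By induction over $k$, every block $i\geq1$ of $\eta(k)$ has the form $(s,s,0,\dots,0)$ with $s\geq3\delta/2$.

Consequently, block $0$ starts at $(s,s,0,\dots,0)$ with $s=0$ for $k=0$ and $s\geq3\beta\delta/2$ for $k\geq1$. Here we choose $\sigma=(1+ha_N)/3$ and $\zeta=(1,\bar b,\sigma,\dots,\sigma,\bar b)$. This gives the slope
$$
\Big(\frac{ha_N-2}{3},\ \ \frac{2ha_N-1}{3}-\bar b,\ \ 0,\dots,0,\ \ \frac{1+ha_N}{3}-\bar b\Big).
$$
Its second and last entries are positive, so it describes the flow as long as the first coordinate stays nonnegative. The first entry of the slope is at least $(\delta-\delta^2)/3\geq\delta/4$ for $k=0$ by \eqref{eq:initial}, and it is at least $-\beta\delta/3$ for all $k$. Hence the slope is valid on $[0,1]$, and
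\begin{equation}
\label{eq:margin}
C_u\eta(k)\geq\beta\delta/4\qquad\text{for all }k.
\end{equation}

We now turn to finite $M$. Assume $u(l)=1$ for all $l<k$. Then the states up to time $k$ are those considered above, and they are uniformly bounded. By \eqref{eq:kernelBound} and Lemma~\ref{lem:fluid}, relation \eqref{eq:recursion} holds up to time $k$ with an error $CM^{-1/2}$, where $C$ depends neither on $k$ nor on the initial state. Let $e_i(l)$ be the norm of block $i$ of $\eta_M(l)-\eta(l)$. Blockwise nonexpansiveness gives
$$
e_i(l)\leq e_{i+1}(l-1)+CM^{-1/2},\qquad\text{with }e_N:=0\text{ and }e_i(-1)=0.
$$
Thus $e_0(k)\leq NCM^{-1/2}$. For $M>(4NC/(\beta\delta))^2$, the margin \eqref{eq:margin} implies $C_u\lambda^{(M)}(k)>0$, and \eqref{eq:face} yields $u(k)=1$. This completes the induction.
\end{proof}

\section{Multiplier updates without windup}
\label{sec:remedy}

The memory in \eqref{eq:limit} arises because a linear update passes on multipliers of order $M$. We thus replace the second update in \eqref{eq:updates} by
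\begin{equation}
\label{eq:sublinear}
\lambda^{(0)}(k+1)=\phi\big(\lambda^{(M)}(k)\big),\qquad\phi(0)=0,\qquad\sup_{\|\lambda\|\leq s}\|\phi(\lambda)\|=o(s)\quad(s\to\infty).
\end{equation}
A simple choice is to clip $D_\mu\lambda$ to a fixed box around the origin. This costs one projection per time step, leaves the QP unchanged, and does not alter warm starts inside the box.

\begin{thm}
\label{thm:remedy}
Let $\phi$ satisfy \eqref{eq:sublinear}, and let $\CSet$ be a compact set of initial states whose trajectories $x_\kappa$ under $u=\kappa(x)$ converge to the origin. Then there is an $M_0$ such that the augmented state $(x,z^{(0)},\lambda^{(0)})$ converges to the origin for all $M\geq M_0$ and $x_0\in\CSet$. Moreover,
$$
\lim_{M\to\infty}\ \sup_{x_0\in\CSet}\ \sup_{k\geq0}\ \|x_M(k)-x_\kappa(k)\|=0.
$$
\end{thm}

\begin{proof}
Every pair $(x,0)$ is regular. Proposition~\ref{prop:step} first shows that the iterates at any fixed state $x'$, started from zero, converge to $z^\circ(x',0)$. It then gives $\|z^\circ(x',0)-z^\circ(x,0)\|\leq C\|x'-x\|$ for $x'$ near $x$. Thus $z^\circ(\cdot,0)$ and $\kappa$ are continuous.

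By induction, Lemma~\ref{lem:fluid} and \eqref{eq:sublinear} yield $\lambda^{(M)}(k)=O(M)$ and $\lambda^{(0)}(k)=o(M)$ for each $k$, uniformly on $\CSet$. If $M\to\infty$ and the initial states converge in $\CSet$, Proposition~\ref{prop:step} therefore shows inductively that $x_M(k)\to x_\kappa(k)$ and $z_M(k)\to z^\circ(x_\kappa(k),0)$. By compactness and continuity, this convergence is uniform on $\CSet$ for each $k$.

It remains to treat a neighborhood of the origin. Let $Y_\infty x$ be the minimizer of $z^\top Hz$ on $\ESet(x)$, so that $Y_\infty=TY_\infty+Y$ and $C_uY_\infty=K$. If $\lambda^{(0)}=0$ and $(x,z^{(0)})$ is small, all projections are inactive (cf.\ \cite{SDB}), and
$$
\lambda^{(j)}=0,\qquad z^{(j)}=Y_\infty x+T^j(z^{(0)}-Y_\infty x).
$$
As $\|T\|<1$, the required smallness does not depend on $M$. The pair $(x,z^{(0)})$ then evolves linearly, with a matrix that converges for $M\to\infty$ to the Schur stable matrix
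$$
\begin{pmatrix}A+BK&0\\D_zY_\infty&0\end{pmatrix}.
$$
A strict quadratic Lyapunov function for this matrix remains valid for all large $M$. Its small sublevel sets, with $\lambda^{(0)}=0$, are invariant and attracted to the origin. Fix such a set.

Since $\kappa$ is continuous and equals $Kx$ near the origin, $x_\kappa(k)\to0$ uniformly on $\CSet$. For a large fixed $\bar k$ and all large $M$, the vectors $x_M(\bar k)$ and $z_M(\bar k)$ are hence as small as desired. In particular, $z_M(\bar k)$ is interior to $\ZSet$, which forces $\lambda^{(M)}(\bar k)=0$ by \eqref{eq:face}. The trajectory thus lies in the sublevel set from step $\bar k+1$ on. Both claims follow because this set can be chosen arbitrarily small.
\end{proof}

For the plant \eqref{eq:example}, Theorem~\ref{thm:remedy} applies to every compact set. Clipping the shifted multipliers therefore restores convergence from the states \eqref{eq:initial} for all large $M$. For the double integrator, we obtain a global counterpart to Theorem~\ref{thm:copy}.

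\begin{prop}
\label{prop:bounded}
Consider \eqref{eq:double} with a bounded update $\phi$, e.g., $\phi=0$. There are $M_0$ and $r$ such that $\limsup_{k\to\infty}\|x(k)\|\leq r$ for all $M\geq M_0$ and all $x_0\in\R^2$.
\end{prop}

\begin{proof}
For $k\geq1$, both warm starts are uniformly bounded. Hence \eqref{eq:split} gives $C_u\eta_M(k)=K_Mx(k)+O(1)$, uniformly in $x(k)$ and $M$, where
$$
K_M:=C_u\Big(\Gamma+\frac1M\sum_{j=0}^{M-1}(I_q-T)^j\Pi_\perp Y\Big)\to C_u\Gamma.
$$
By \eqref{eq:gain}, there are a constant $\bar\sigma\geq3$ and, for every large $M$, an $\omega_M\in[2,3]$ such that $u=-\sign(\sigma)$ whenever $\sigma:=p+\omega_Mv$ satisfies $|\sigma|>\bar\sigma$.

Let $W:=v^2/2+|\sigma-v|$. From $\sigma^+-v^+=\sigma+(\omega_M-\frac12)u$, we obtain
$$
W^+\leq W-1\quad\text{if }|\sigma|>\bar\sigma,\qquad W^+\leq W+3\bar\sigma\quad\text{if }|\sigma|\leq\bar\sigma.
$$
Furthermore, $\sigma^+=\sigma+v+(\omega_M+\frac12)u$ and $|v^+-v|\leq1$. So there is a $\bar v$ such that every step with $|\sigma|\leq\bar\sigma$ and $|v|>\bar v$ is followed by at least $3\bar\sigma+1$ steps with $|\sigma|>\bar\sigma$. Over these steps together, $W$ falls by at least $1$. Since $W\geq0$, the trajectory visits the compact set $\{|\sigma|\leq\bar\sigma,\ |v|\leq\bar v\}$. From then on, $W$ exceeds its maximum over this set by at most $6\bar\sigma$. The corresponding sublevel set of $W$ is bounded uniformly in $M$.
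\end{proof}

\section{Conclusions and outlook}
\label{sec:conclusions}

We identified the many-iteration limit of ADMM-based MPC without a feasibility assumption. The limit does not depend on the penalty parameter or the primal warm start at regular steps, but it does depend on the multiplier update $D_\mu$. This reverses the roles that these parameters have in the linear regime of \cite{SDB}. After a loss of feasibility, copied and shifted multipliers can both prevent convergence however large $M$ is chosen, whereas sublinear updates recover the least-violation law.

Some questions remain open. First, we determine the limit only up to a face of $\ZSet$ at steps that are not regular. Second, the radius in Theorem~\ref{thm:copy} and the thresholds $M_0$ are not explicit. In particular, we have not shown that windup accounts for the low convergence ratios reported for the copy update and small $M$ in \cite{SDB}, although \eqref{eq:balance} holds there as well. Third, it would be useful to characterize the plants for which the limit model with shifted multipliers is globally stable.

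\end{document}
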